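# On the Input Complexity of Non-Interactive Simulation from a Doubly-Symmetric Binary Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Salehi and Shirani (arXiv:2403.00989, Theorem 4) concerns the simulation of binary targets by deterministic functions of a doubly-symmetric binary source. It cannot be proved at full strength, because its first two parts are false. For every source correlation $0<\rho<1$, a three-bit example shows that lexicographic functions do not maximize output correlation. The third part asserts input complexity $\Theta(\log\frac1\epsilon)$ for uniform output marginals. We give a short proof of this part in a sharper form: the worst case over these targets is $\log_2\frac1\epsilon+O_\rho(1)$. An exchange argument extends the upper bound, with a target-dependent constant, to every simulatable binary target whose correlation is not extremal for its marginals. The logarithmic bound does not extend to the worst case over all simulatable binary targets, which we show is $\Omega_\rho(\log^2\frac1\epsilon/\log\log\frac1\epsilon)$ for every $0<\rho<1$.

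## I. Introduction

Agents who cannot communicate can coordinate only through the correlation in their observations. Non-interactive source simulation (NISS) measures how far this goes. Alice holds $X^d$ and Bob holds $Y^d$, where the pairs $(X_i,Y_i)$ are independent with law $P_{XY}$. They output $U=f(X^d)$ and $V=g(Y^d)$, and want the law of $(U,V)$ to be within $\epsilon$ of a target $Q$. Three questions arise:

- **Decidability:** Can an algorithm recognize the targets that can be approximated?
- **Input Complexity:** How large must $d$ be in terms of $\epsilon$?
- **Implementability:** Which functions should the agents use?

Witsenhausen [2] showed that local processing cannot increase maximal correlation. For a doubly-symmetric binary source, this determines the simulatable binary targets with uniform marginals [3]. Approximate decidability was proved in [4] for binary outputs and in [5] for finite outputs. Wang [6] proved a polynomial upper bound on input complexity for every fixed finite source.

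For doubly-symmetric binary sources, Salehi and Shirani [1, Theorem 4] state that (i) lexicographic functions simulate the most correlated target with given marginals, (ii) they do so with error $O(2^{-d})$, and (iii) the input complexity for uniform output marginals is $\Theta(\log\frac1\epsilon)$. Their abstract asserts (iii) without restricting the output marginals.

No proof of the whole theorem is possible, since (i) and (ii) are false. For source correlation $0<\rho<1$, we prove the following.

- **Uniform Output Marginals:** Part (iii) holds, with worst-case complexity $\log_2\frac1\epsilon+O_\rho(1)$. The proof uses one explicit protocol and one consequence of Parseval's identity. It needs none of the distance spectra, rearrangement operators or induction of [1]. (Theorem 1)
- **Non-Extremal Targets:** For each pair of output marginals, every simulatable target other than the most and least correlated ones can be approximated to error $4\cdot2^{-d}$, once $d$ exceeds a target-dependent threshold. (Theorem 2)
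- **Lexicographic Functions:** Parts (i) and (ii) fail at the marginals $(\frac18,\frac12)$. We also locate the error in their proof. (Theorem 3)
- **Unrestricted Output Marginals:** The worst-case complexity is $\Omega_\rho(\log^2\frac1\epsilon/\log\log\frac1\epsilon)$, with a hard target that depends on $\epsilon$. Hence no other choice of functions can restore (ii). (Theorem 4)

*Other Related Works:* The closest result to Theorem 4 is Wang's [6, Theorem 8.1]. For sufficiently small $\rho>0$, it gives a fixed target that needs $\Omega(1/\epsilon)$ samples, even with free private randomness. This already contradicts the unrestricted claim of [1] for those $\rho$. Our bound is much weaker, but it covers every $0<\rho<1$ and has a short proof.

The protocol in Theorem 1 is the classical one, in which one agent applies a random sign (see [3], [6]). We know of no earlier proof of the matching lower bound for uniform outputs. Theorem 2 is a discrete intermediate value argument, related to the rounding lemma of Yu and Tan [7, Lemma 1]. It is folklore that Hamming balls beat subcubes at small density; see [8], and see [9] for estimates like our Lemma 2. Lemma 1 is a weak form of the strong small-set expansion results of [10]–[13], and we prove it by the standard chain-rule method.

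*Organization:* Section II fixes definitions and restates the claims of [1]. Section III gives the logarithmic bounds, Section IV the counterexample, and Section V the superlogarithmic lower bound. Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Preliminaries

*Notation.* The source is $P_{XY}(x,y)=(1+\rho xy)/4$ on $\{-1,1\}^2$, with $0<\rho<1$ except in Remark 1. As in [1], $d_{TV}(P,Q)\triangleq\sum_z|P(z)-Q(z)|$. Entropy $H$ and relative entropy $D$ are in nats. For $\mathcal A,\mathcal B\subseteq\{-1,1\}^d$, put

$$\mu(\mathcal A)\triangleq2^{-d}|\mathcal A|,\qquad q(\mathcal A,\mathcal B)\triangleq\mathbb P(X^d\in\mathcal A,\ Y^d\in\mathcal B).$$

### A. The Simulation Problem

A protocol with $d$ samples is a pair $f,g:\{-1,1\}^d\to\{-1,1\}$, which we identify with the sets $\mathcal A=f^{-1}(1)$ and $\mathcal B=g^{-1}(1)$. As in [1], protocols are deterministic, so private coins must be paid for in samples.

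**Definition 1 (Input Complexity).** For a law $Q$ on $\{-1,1\}^2$, let $d_\epsilon(Q)$ be the least $d\ge1$ for which some protocol has $d_{TV}(P_{UV},Q)<\epsilon$. Call $Q$ *simulatable* if $d_\epsilon(Q)<\infty$ for all $\epsilon>0$. Let $N_{\rm all}(\epsilon)$ be the supremum of $d_\epsilon(Q)$ over simulatable $Q$, and $N_{\rm unif}(\epsilon)$ the supremum over those with uniform marginals.

A two-sided bound must be read in this worst-case sense, since $d_\epsilon(P_{XY})=1$. The lower-bound argument in [1] also lets the target depend on $\epsilon$.

We identify $Q$ with the triple $(a,b,q)=(Q_U(1),Q_V(1),Q(1,1))$. Its four entries are $q$, $a-q$, $b-q$ and $1-a-b+q$, so

$$d_{TV}(Q,Q')\le2|a-a'|+2|b-b'|+4|q-q'|,\tag{1}$$

with equality when the marginals agree.

The simulatable laws form a compact set. It contains every product law, because the agents can use disjoint samples. Let $q^-(a,b)$ and $q^+(a,b)$ be the least and greatest $q$ for which $(a,b,q)$ is simulatable. Since $\mathbb E[UV]=4q-2a-2b+1$, the law achieving the *biased maximal correlation* of [1] is

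$$Q^*_{a,b}\triangleq(a,b,q^+(a,b)).$$

### B. The Claims of Salehi and Shirani

The *lexicographic protocol* takes $\mathcal A$ and $\mathcal B$ to be the first $\lceil2^da\rceil$ and $\lceil2^db\rceil$ strings in lexicographic order, with $-1$ before $1$. Write $L^d_{a,b}$ for its output law. In our notation, [1, Theorem 4] asserts:

- **(i)** $L^d_{a,b}\to Q^*_{a,b}$ as $d\to\infty$, for all $a,b$.
- **(ii)** $d_{TV}(L^d_{a,b},Q^*_{a,b})\le c\,2^{-d}$ for a universal constant $c$.
- **(iii)** $N_{\rm unif}(\epsilon)=\Theta(\log\frac1\epsilon)$.

The abstract and introduction of [1] make the broader claim:

- **(iii′)** $N_{\rm all}(\epsilon)=\Theta(\log\frac1\epsilon)$.

### C. Boolean Fourier Expansion

Write $f=\sum_{\mathcal S\subseteq\{1,\dots,d\}}f_{\mathcal S}\chi_{\mathcal S}$, where $\chi_{\mathcal S}(x^d)=\prod_{i\in\mathcal S}x_i$.

**Fact 1 ([14]).** For all $f,g:\{-1,1\}^d\to\mathbb R$,

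$$\mathbb E[f(X^d)^2]=\sum_{\mathcal S}f_{\mathcal S}^2,\qquad\mathbb E[f(X^d)g(Y^d)]=\sum_{\mathcal S}\rho^{|\mathcal S|}f_{\mathcal S}g_{\mathcal S}.$$

Both identities follow by expanding the product and using independence across coordinates. Put $W(f)\triangleq\sum_{|\mathcal S|\ge2}f_{\mathcal S}^2$. In any protocol, the squared coefficients of each function sum to one, so

$$\big|\mathbb E[UV]-\mathbb EU\,\mathbb EV\big|\le\sum_{\mathcal S\ne\emptyset}\rho^{|\mathcal S|}\frac{f_{\mathcal S}^2+g_{\mathcal S}^2}2\le\rho-\frac{\rho(1-\rho)}2\big(W(f)+W(g)\big).\tag{2}$$

## III. Targets with Logarithmic Input Complexity

### A. Uniform Output Marginals

The laws with uniform marginals are $Q_r(u,v)\triangleq(1+ruv)/4$ for $|r|\le1$. The next theorem proves (iii) and determines its leading constant.

**Theorem 1 (Input Complexity for Uniform Outputs).** *Let $0<\rho<1$. The law $Q_r$ is simulatable if and only if $|r|\le\rho$. For $0<\epsilon\le\rho$,*

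$$\log_2\frac{\rho(1-\rho)}{4\epsilon}<N_{\rm unif}(\epsilon)\le\log_2\frac{4\rho}\epsilon .$$

Appendix A gives the proof. For the upper bound, Bob spends $d-1$ samples on one biased sign. For the lower bound, the correlations available to balanced protocols have a gap of order $2^{-d}$ just below $\rho$. The lower-bound argument of [1] does not cover this case, since its targets have non-uniform marginals.

**Remark 1.** The other values of $\rho$ are immediate. Negative $\rho$ reduces to $|\rho|$ when Bob negates his samples. For $\rho=1$ the upper bound has the same proof. In that case $\mathbb E[UV]$ is a multiple of $2^{1-d}$, so the target $Q_{1-\epsilon}$ forces $d>\log_2\frac1\epsilon$. For $\rho=0$, the only simulatable $Q_r$ is $Q_0$, and $N_{\rm unif}=1$. Thus (iii) holds exactly when $\rho\ne0$.

### B. Non-Extremal Targets

For arbitrary marginals, the error rate in (ii) survives away from the two extreme correlations.

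**Theorem 2 (Input Complexity of Non-Extremal Targets).** *Let $0<\rho<1$, and let $Q=(a,b,q)$ satisfy $q^-(a,b)<q<q^+(a,b)$. There is $d_0=d_0(Q,\rho)$ such that, for every $d\ge d_0$, some protocol with $d$ samples has $d_{TV}(P_{UV},Q)\le4\cdot2^{-d}$. Hence*

$$d_\epsilon(Q)\le\max\Big\{d_0,\ \log_2\frac8\epsilon\Big\}.$$

Appendix B gives the proof. The rate cannot be improved in general. If $a=\frac13$, every protocol has $d_{TV}(P_{UV},Q)\ge2|\mu(\mathcal A)-\frac13|\ge\frac23\,2^{-d}$.

## IV. Suboptimality of Lexicographic Functions

**Theorem 3 (Three-Bit Counterexample).** *Let $0<\rho<1$ and $(a,b)=(\frac18,\frac12)$. For every $d\ge3$,*

$$d_{TV}(L^d_{a,b},Q^*_{a,b})\ge\frac{\rho(1-\rho^2)}8 .$$

*In particular, claims (i) and (ii) are false.*

*Proof.* For every $d\ge3$, the lexicographic sets are

$$\mathcal A=\{x_1=x_2=x_3=-1\},\qquad\mathcal B=\{y_1=-1\}.$$

The majority set $\mathcal B'=\{y_1+y_2+y_3<0\}$ also has density $\frac12$. Given $X^d\in\mathcal A$, the bits $Y_1,Y_2,Y_3$ are independent, and each equals $-1$ with probability $p=\frac{1+\rho}2$. Therefore

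$$q(\mathcal A,\mathcal B')-q(\mathcal A,\mathcal B)=\frac{p^3+3p^2(1-p)-p}8=\frac{p(1-p)(2p-1)}8=\frac{\rho(1-\rho^2)}{32}.$$

Since $q^+(a,b)\ge q(\mathcal A,\mathcal B')$, the equality case of (1) gives the result. ∎

For example, at $\rho=\frac12$ the lexicographic protocol has $q=24/256$, while majority gives $27/256$.

**Remark 2.** The example locates the error in [1, Appendix J]. The induction there makes the two halves of a set lexicographic, with sizes $n_{-1}$ and $n_1$. It then swaps the first and last coordinates and applies a projection. The new halves are said to have sizes $\lceil(n_{-1}+n_1)/2\rceil$ and $\lfloor(n_{-1}+n_1)/2\rfloor$. The actual sizes are

$$\lceil n_{-1}/2\rceil+\lceil n_1/2\rceil\quad\text{and}\quad\lfloor n_{-1}/2\rfloor+\lfloor n_1/2\rfloor,$$

which differ from the stated ones when $n_{-1}$ and $n_1$ are both odd. For $d=3$, each of these operations fixes $\mathcal B'$, whose halves have sizes $3$ and $1$. The same set is a familiar exceptional case in the compression proof of the edge-isoperimetric inequality [15].

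## V. Input Complexity for Unrestricted Output Marginals

Theorem 3 leaves open whether other functions approach $Q^*_{a,b}$ exponentially fast, uniformly in $a$ and $b$. We rule this out by comparing what $d$ samples can achieve with what is achievable in the limit.

**Lemma 1 (Rectangles in Dimension $d$).** *There is $\kappa=\kappa(\rho)>0$ such that, for all $d$ and all nonempty $\mathcal A,\mathcal B\subseteq\{-1,1\}^d$,*

$$\ln\frac1{q(\mathcal A,\mathcal B)}\ge\frac\ell{1+\rho}+\frac{\kappa\ell^2}d,\qquad\text{where }\ell\triangleq\ln\frac1{\mu(\mathcal A)\mu(\mathcal B)}.$$

Appendix C gives the proof. The first term is the usual hypercontractive bound, and the second is the cost of having only $d$ samples. Hamming balls in high dimension nearly attain the first term.

**Lemma 2 (Limits of Hamming Balls).** *Let $a_t\triangleq\mathbb P(Z>t)$, where $Z$ is standard normal. There is $\gamma=\gamma(\rho)>0$ such that, for all $t\ge1$,*

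$$a_t\le\tfrac12e^{-t^2/2},\qquad q^+(a_t,a_t)\ge2\gamma\,t^{-2}e^{-t^2/(1+\rho)}.$$

Appendix D gives the proof.

**Theorem 4 (Superlogarithmic Worst Case).** *For every $0<\rho<1$ there is $c_\rho>0$ with the following property. For every sufficiently small $\epsilon>0$, there is $a=a(\epsilon,\rho)$ such that*

$$N_{\rm all}(\epsilon)\ge d_\epsilon(Q^*_{a,a})\ge c_\rho\,\frac{\ln^2(1/\epsilon)}{\ln\ln(1/\epsilon)}.$$

*Thus (iii′) is false. Claim (ii) also remains false if the lexicographic protocols are replaced by any others and $c$ is allowed to depend on $\rho$.*

Appendix E gives the proof.

**Remark 3.** Restricting (i) to equal marginals does not save it. For $a=b=2^{-k}$ and $d\ge k\ge3$, the lexicographic protocol has $q=a^{2-\log_2(1+\rho)}$. Lemma 2, with $a_t=a$ and hence $t^2\le2\ln\frac1a$, gives

$$q^+(a,a)\ge\frac{\gamma\,a^{2/(1+\rho)}}{\ln(1/a)}.$$

Strict convexity gives $(1+\rho)\log_2(1+\rho)<2\rho$ on $(0,1)$, which is equivalent to $\frac2{1+\rho}<2-\log_2(1+\rho)$. So the lexicographic protocol is suboptimal for all large $k$.

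## VI. Conclusion and Future Directions

For $0<\rho<1$, part (iii) of [1, Theorem 4] holds as printed and has a short proof, while parts (i) and (ii) are false. Logarithmically many samples suffice for each fixed non-extremal target, but not in the worst case over all binary targets. We have not determined the true order of $N_{\rm all}(\epsilon)$. In particular, our argument does not decide whether Wang's fixed-target bound $\Omega(1/\epsilon)$ extends to every $0<\rho<1$.

## Appendix A: Proof of Theorem 1

Passing to the limit in (2) shows that every simulatable $Q_r$ has $|r|\le\rho$.

**Upper bound.** Let $|r|\le\rho$ and $d=\lfloor\log_2(4\rho/\epsilon)\rfloor\ge2$. The means of Boolean functions of $d-1$ bits form a grid of step $2^{2-d}$ in $[-1,1]$. Choose such a function $h$ with $|\mathbb Eh-r/\rho|\le2^{1-d}$, and set

$$U=X_1,\qquad V=Y_1\,h(Y_2,\dots,Y_d).$$

The output law is $Q_{\rho\mathbb Eh}$. Its distance from $Q_r$ is $|\rho\,\mathbb Eh-r|\le\rho2^{1-d}<\epsilon$. This also shows that $Q_r$ is simulatable.

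**Lower bound.** Suppose that a protocol $(f,g)$ has distance less than $\epsilon$ from $Q_{\rho-\epsilon}$, and that $2^d\le\rho(1-\rho)/(4\epsilon)$. The first assumption gives

$$|\mathbb EU|<\epsilon,\qquad|\mathbb EV|<\epsilon,\qquad\rho-2\epsilon<\mathbb E[UV]<\rho.\tag{3}$$

The second gives $\epsilon<2^{1-d}$ and $2\epsilon<\rho$. Both means are multiples of $2^{1-d}$, so they vanish. Also $0<\mathbb E[UV]<\rho$.

A balanced Boolean function of degree at most one equals $\pm x_i$ for some $i$. Indeed, each linear coefficient is half a difference of two values, hence an integer, and their squares sum to one. Two such functions have correlation $0$ or $\pm\rho$. So one of our functions, say $f$, has a nonzero coefficient on a set containing two distinct indices $i,j$. Then

$$\frac14\sum_{x_i,x_j\in\{-1,1\}}x_ix_jf(x^d)=\sum_{\mathcal S\supseteq\{i,j\}}f_{\mathcal S}\,\chi_{\mathcal S\setminus\{i,j\}}$$

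is a nonzero function of the other $d-2$ bits, with values in $\frac12\mathbb Z$. Its mean square is at least $\frac14\cdot2^{-(d-2)}$, so $W(f)\ge2^{-d}$. By (2),

$$\mathbb E[UV]\le\rho-\rho(1-\rho)2^{-d-1}\le\rho-2\epsilon,$$

which contradicts (3). ∎

## Appendix B: Proof of Theorem 2

Each point of $\mathcal A$ contributes between $0$ and $2^{-d}$ to $q(\mathcal A,\mathcal B)$, and the same holds for $\mathcal B$. So adding, deleting or exchanging one point changes $q(\mathcal A,\mathcal B)$ by at most $2^{-d}$.

Take protocols $(\mathcal A_d^\pm,\mathcal B_d^\pm)$ with $d$ samples whose laws tend to $(a,b,q^\pm(a,b))$. Fix integers $m_d$ and $n_d$ nearest to $2^da$ and $2^db$. By adding or deleting $o(2^d)$ points, arrange that $|\mathcal A_d^\pm|=m_d$ and $|\mathcal B_d^\pm|=n_d$. The limits are unchanged, so for all large $d$,

$$q(\mathcal A_d^-,\mathcal B_d^-)<q<q(\mathcal A_d^+,\mathcal B_d^+).$$

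Turn $\mathcal A_d^-$ into $\mathcal A_d^+$ by exchanging one point at a time, and then turn $\mathcal B_d^-$ into $\mathcal B_d^+$ in the same way. The sizes stay fixed, and the joint probability crosses $q$ in steps of at most $2^{-d}$. At some stage, all three parameters are therefore within $2^{-d-1}$ of $(a,b,q)$. By (1), the error is at most $4\cdot2^{-d}$. This is less than $\epsilon$ when $d\ge\lfloor\log_2(8/\epsilon)\rfloor$. ∎

## Appendix C: Proof of Lemma 1

**Step 1: One sample.** For a law $\pi$ on $\{-1,1\}^2$, put $s(\pi)\triangleq D(\pi_X\|P_X)+D(\pi_Y\|P_Y)$. We show that, for some $\kappa=\kappa(\rho)>0$,

$$D(\pi\|P_{XY})\ge\frac{s(\pi)}{1+\rho}+\kappa\,s(\pi)^2.\tag{4}$$

Define the even functions

$$M(\lambda)\triangleq\cosh^2\lambda+\rho\sinh^2\lambda,\qquad\Delta(\lambda)\triangleq\frac{\ln\cosh((1+\rho)\lambda)}{1+\rho}-\frac12\ln M(\lambda).$$

With $\tau=\tanh\lambda$ and $\sigma=\tanh(\rho\lambda)$, the addition formula for $\tanh$ gives

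$$\Delta'(\lambda)=\frac{\tau+\sigma}{1+\tau\sigma}-\frac{\tau+\rho\tau}{1+\rho\tau^2}=\frac{(1-\tau^2)(\sigma-\rho\tau)}{(1+\tau\sigma)(1+\rho\tau^2)}.$$

For $\lambda>0$, strict concavity of $\tanh$ gives $\sigma>\rho\tau$. So $\Delta$ increases strictly from $\Delta(0)=0$. Near zero, $\sigma-\rho\tau\sim\rho(1-\rho^2)\lambda^3/3$, and hence $\Delta(\lambda)\sim\rho(1-\rho^2)\lambda^4/12$. Since $\tanh$ is bounded, there is $\kappa>0$ with

$$\Delta(\lambda)\ge2\kappa\tanh^4((1+\rho)\lambda)\quad\text{for all }\lambda\in\mathbb R.\tag{5}$$

Let $u=\mathbb E_\pi X$ and $v=\mathbb E_\pi Y$. By continuity we may assume $|u|,|v|<1$. Write $u=\tanh((1+\rho)\lambda)$ and $v=\tanh((1+\rho)\lambda')$. By Cauchy–Schwarz,

$$\mathbb E_{P_{XY}}e^{\lambda X+\lambda'Y}=\cosh\lambda\cosh\lambda'+\rho\sinh\lambda\sinh\lambda'\le\sqrt{M(\lambda)M(\lambda')}.$$

Jensen's inequality gives $D(\pi\|P)\ge\mathbb E_\pi\phi-\ln\mathbb E_Pe^\phi$ for every function $\phi$. Therefore

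$$D(\pi\|P_{XY})\ge\big[\lambda u-\tfrac12\ln M(\lambda)\big]+\big[\lambda'v-\tfrac12\ln M(\lambda')\big].\tag{6}$$

Put $s_X=D(\pi_X\|P_X)$. Direct calculation gives $s_X=(1+\rho)\lambda u-\ln\cosh((1+\rho)\lambda)$, and the bound $\ln(1\pm u)\le\pm u$ gives $s_X\le u^2$. By (5), the first bracket in (6) equals

$$\frac{s_X}{1+\rho}+\Delta(\lambda)\ge\frac{s_X}{1+\rho}+2\kappa u^4\ge\frac{s_X}{1+\rho}+2\kappa s_X^2.$$

The second bracket obeys the same bound with $s_Y=D(\pi_Y\|P_Y)$. Since $2(s_X^2+s_Y^2)\ge(s_X+s_Y)^2$, inequality (4) follows.

**Step 2: The chain rule.** Let $(\tilde X^d,\tilde Y^d)$ have the law $\nu$ of $(X^d,Y^d)$ conditioned on $\mathcal A\times\mathcal B$. Let $\pi_i$ be the conditional law of $(\tilde X_i,\tilde Y_i)$ given the earlier pairs. Then

$$\ln\frac1{q(\mathcal A,\mathcal B)}=D(\nu\|P_{XY}^d)=\sum_{i=1}^d\mathbb E\,D(\pi_i\|P_{XY}).\tag{7}$$

Conditioning reduces entropy, and $\tilde X^d$ takes values in $\mathcal A$. Hence

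$$\sum_i\mathbb E\,D(\pi_{i,X}\|P_X)=d\ln2-\sum_iH(\tilde X_i\mid\tilde X^{i-1},\tilde Y^{i-1})\ge d\ln2-H(\tilde X^d)\ge\ln\frac1{\mu(\mathcal A)}.$$

Adding the corresponding bound for Bob gives $\sum_i\mathbb E\,s(\pi_i)\ge\ell$. The function $F(s)=s/(1+\rho)+\kappa s^2$ is convex and increasing on $[0,\infty)$. By (4) and Jensen's inequality, (7) is at least $d\,F(\ell/d)$, as required. ∎

## Appendix D: Proof of Lemma 2

The first bound follows from

$$a_t=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(t+z)^2/2}\,dz\le\tfrac12e^{-t^2/2}.$$

For the second, take $\mathcal A=\mathcal B=\{x^d:\sum_ix_i>t\sqrt d\}$ and let $d\to\infty$. The bivariate central limit theorem gives $q^+(a_t,a_t)\ge\mathbb P(Z_1>t,Z_2>t)$, where $(Z_1,Z_2)$ has density

$$\frac1{2\pi\sqrt{1-\rho^2}}\exp\left(-\frac{(z_1+z_2)^2}{4(1+\rho)}-\frac{(z_1-z_2)^2}{4(1-\rho)}\right).$$

On the square $[t,t+1/t]^2$ we have $(z_1+z_2)^2/4\le t^2+3$ and $(z_1-z_2)^2\le1$. The density there is at least $2\gamma e^{-t^2/(1+\rho)}$ for some $\gamma=\gamma(\rho)>0$, and the square has area $t^{-2}$. ∎

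## Appendix E: Proof of Theorem 4

For sufficiently small $\epsilon$, define $t\ge1$ by

$$\epsilon=\gamma\,t^{-2}e^{-t^2/(1+\rho)},$$

and set $a=a_t$. By Lemma 2, $a\ge q^+(a,a)\ge2\epsilon$.

Suppose a protocol $(\mathcal A,\mathcal B)$ with $d$ samples is within $\epsilon$ of $Q^*_{a,a}$. Then $q(\mathcal A,\mathcal B)\ge\epsilon$, and both densities are at most $a+\epsilon\le2a\le e^{-t^2/2}$. Lemma 1 applies with $\ell\ge t^2$ and gives

$$\frac{t^2}{1+\rho}+\frac{\kappa t^4}d\le\ln\frac1\epsilon=\frac{t^2}{1+\rho}+\ln\frac{t^2}\gamma .$$

Thus $d\ge\kappa t^4/\ln(t^2/\gamma)$. Since $t^2\sim(1+\rho)\ln\frac1\epsilon$ as $\epsilon\to0$, the stated bound follows.

Finally, protocols with error $c\,2^{-d}$ for every $Q^*_{a,a}$ would give $d_\epsilon(Q^*_{a,a})\le\log_2\frac1\epsilon+O_\rho(1)$ uniformly in $a$. This contradicts the bound just proved. ∎
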